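# Globally Optimal Structured Mean-Field Inference through Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the best mean-field or structured mean-field approximation of a totally positive distribution, which may have many modes. When the graph of the variational family is transitive, we show that this non-convex problem is a submodular minimization problem with isotonic constraints on conditional quantile functions. For bounded in-degree, this gives randomized algorithms that reach the global optimum up to $\varepsilon$ in time polynomial in the dimension and in $1/\varepsilon$, for discrete and continuous variables, from function values only. For every graph that is not Markov equivalent to a transitive one, we prove that the problem on disjoint copies of that graph is NP-hard to approximate. Restricting the mean-field factors to be Gaussian also makes the problem NP-hard.

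## 1 Introduction

Variational inference replaces an intractable distribution $\pi\propto e^{-H}$ by the closest member of a simpler family. The classical families are the product distributions (*mean field*) and the distributions that factorize along a sparse graph (*structured mean field*) [23, 28]. Given a directed acyclic graph (DAG) $D$ on $\{1,\dots,n\}$, let $\mathcal Q(D)$ be the set of distributions $q(x)=\prod_i q_i(x_i\mid x_{\mathrm{pa}(i)})$, where $\mathrm{pa}(i)$ is the set of parents of $i$. The problem is

$$F^*=\inf_{q\in\mathcal Q(D)}F(q),\qquad F(q)=\mathbb E_q H(x)-S(q),\tag{1}$$

where $S$ is the Shannon or differential entropy. Up to a constant, $F(q)$ equals $\mathrm{KL}(q\,\|\,\pi)$.

The set $\mathcal Q(D)$ is not convex in general, and the usual algorithms are local [28]. Global guarantees are known in two main settings.

The first is that of log-concave targets, for product families [3, 17, 20] and star-shaped families [25]. It excludes multimodal posteriors.

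The second is that of attractive *binary* models with *product* families. Ferromagnetic Ising models are treated in [16, 18], and discretization followed by submodular minimization is used in [4, 19, 29] for the mean-field or Bethe objective. Weller and Jebara [29] suggest reaching more labels through binary encodings. This changes the mean-field family: if the indicators $1_{x_i\geqslant a}$ are independent, then $x_i$ takes at most two adjacent values. For structured families, the classification of [7] concerns the cost of local updates.

In this paper, $\pi$ is any *totally positive* distribution, that is, $H$ is submodular. Approximating its normalizing constant is as hard as approximately counting bipartite independent sets [14], for which the recent algorithm of [21] takes time $\exp(\widetilde O(n^{1/3}))$. To our knowledge, the complexity of Eq. (1) for such targets was open, already for product families with continuous variables. We determine it for all classes of DAGs of bounded in-degree that are closed under disjoint unions.

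Our starting point is the work of Bach [5], which minimizes submodular functions under ordering constraints by means of quantile functions and stochastic dominance. There, distributions are a device for relaxing a problem over points. Here the unknown is itself a distribution, and its quantiles become the variables of an isotonic problem.

Call $D$ *transitive* if $i\to j\to l$ implies $i\to l$. Product, block-product, star-shaped and nested hierarchical families all have this form. Our contributions are as follows:

- In Section 3, we express Eq. (1) for a transitive DAG as submodular minimization with isotonic constraints.
- In Section 4, we solve it up to $\varepsilon$ in time $(nk/\varepsilon)^{O(r+1)}$ for $k$ labels and in-degree $r$, whatever the strength of the interactions. We extend this to densities on $\mathbb R^n$ without any convexity or isoperimetric assumption.
- In Section 5, we prove the converse: all other graphs lead to NP-hard problems, even for binary pairwise targets. So does Gaussian mean field.

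## 2 Submodularity and Total Positivity

This section recalls the results of [4, 5] that we need. Running times count evaluations of $H$ and arithmetic operations on real numbers.

**Definition.** Write $\wedge$ and $\vee$ for the component-wise minimum and maximum. A function $H$ on a set closed under both operations is *submodular* if

$$H(x\wedge y)+H(x\vee y)\leqslant H(x)+H(y).$$

The distribution proportional to $e^{-H}$ is then called totally positive, MTP$_2$, or log-supermodular.

**Examples.** The function $H(x)=\sum_iV_i(x_i)+\sum_{i,j}g_{ij}(x_i-x_j)$ is submodular when the $g_{ij}$ are convex, for arbitrary $V_i$. This covers total-variation priors with heavy-tailed likelihoods, and Bradley–Terry or Rasch models with mixture priors. Terms $-f(x_i)g(x_j)$ with $f,g$ non-decreasing may be added. Our algorithms do not require $H$ to be pairwise.

**Minimization with isotonic constraints.** Let $\mathcal Y\subset\{0,\dots,k-1\}^N$ be defined by constraints $y_e\geqslant y_{e'}$, and let $J$ be submodular on $\mathcal Y$. Replace each $y_e$ by a distribution with tail probabilities $1\geqslant\rho_{e,1}\geqslant\dots\geqslant\rho_{e,k-1}\geqslant0$. Replace each constraint by stochastic dominance, that is, $\rho_{e,a}\geqslant\rho_{e',a}$ for all $a$. For $t\in(0,1]$, the point $y^t$ defined by $y^t_e=\#\{a:\rho_{e,a}\geqslant t\}$ belongs to $\mathcal Y$. We use two facts.

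(a) The extension $\rho\mapsto\int_0^1J(y^t)\,dt$ is convex. A subgradient is obtained by sorting the entries of $\rho$ in decreasing order, with ties broken consistently with the constraints, and recording the increments of $J$ along the resulting chain in $\mathcal Y$ [5, 12].

(b) An exact minimizer of $J$ on $\mathcal Y$ can be found with a number of operations and evaluations polynomial in $N$ and $k$. Indeed, the sets $\{(e,a):y_e\geqslant a\}$ form an explicitly described ring family, to which the algorithm of [24] applies.

## 3 Variational Inference as an Isotonic Problem

Until Section 4.4, each variable has $k\geqslant2$ labels. We allow the target to have its own ordering constraints: $H$ is finite and submodular on

$$\mathcal X=\{x\in\{0,\dots,k-1\}^n:\ x_i\geqslant x_j\text{ for all }(i,j)\in E\},$$

and equals $+\infty$ elsewhere. The set $E$ may be empty and is unrelated to $D$. Throughout Sections 3 and 4, $D$ is transitive with in-degree at most $r$.

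**Quantile tables.** Fix an integer $m$, write $[m]=\{1,\dots,m\}$, and let $\omega$ be uniform on $[m]^n$. A *table* $y$ assigns a label $y_i(v,u)$ to each $i$, each $v\in[m]^{\mathrm{pa}(i)}$ and each $u\in[m]$. It has at most $nm^{r+1}$ entries and defines the random vector

$$y[\omega]=\big(y_i(\omega_{\mathrm{pa}(i)},\omega_i)\big)_{i=1,\dots,n}.$$

Let $\mathcal Y$ be the set of tables such that every $y_i(v,\cdot)$ is non-decreasing and $y[\omega]\in\mathcal X$ for all $\omega$. These are isotonic constraints between entries, with at most $m^{2r+2}$ constraints for each pair in $E$. Let $p^y_i(\cdot\mid v)$ be the law of $y_i(v,u)$ for uniform $u$, and set

$$J(y)=\mathbb E\,H(y[\omega])-\sum_{i=1}^n\mathbb E\,S\big(p_i^y(\cdot\mid\omega_{\mathrm{pa}(i)})\big).\tag{2}$$

In a table, each variable depends on the *noise* of its parents instead of their values. The same change of variables is used for partially nested information structures in decentralized control [15]. The law of $y[\omega]$ need not belong to $\mathcal Q(D)$, because the noise carries more information than the labels. We first show that this extra information brings no gain.

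**Proposition 1.** *Let $Y$ be a random vector in $\mathbb R^n$ whose law factorizes along $D$, and let $Z_i=\varphi_i(Y_{\mathrm{pa}(i)},Y_i)$ take finitely many values. There are distributions $q^s\in\mathcal Q(D)$, indexed by $s\in[0,1]^n$, such that for uniform $s$,*

$$\mathbb E\,q^s=\mathrm{law}(Z),\qquad \mathbb E\,S(q^s)=\sum_iS(Z_i\mid Y_{\mathrm{pa}(i)}).$$

**Proof.** Let $p_i(\cdot\mid v)$ be the law of $Z_i$ given $Y_{\mathrm{pa}(i)}=v$. Let $g_i(v,a,\cdot)$ be the quantile function of $Y_i$ given $Y_{\mathrm{pa}(i)}=v$ and $Z_i=a$, chosen arbitrarily when $p_i(a\mid v)=0$. For fixed $s$, generate in topological order

$$Z_i'\sim p_i(\cdot\mid Y'_{\mathrm{pa}(i)}),\qquad Y_i'=g_i(Y'_{\mathrm{pa}(i)},Z_i',s_i),$$

and let $q^s$ be the law of $Z'$.

Transitivity gives $\mathrm{pa}(j)\cup\{j\}\subset\mathrm{pa}(i)$ for $j\in\mathrm{pa}(i)$. By induction, $Y'_{\mathrm{pa}(i)}$ is therefore a function of $Z'_{\mathrm{pa}(i)}$. Hence $q^s\in\mathcal Q(D)$, and the chain rule gives $S(q^s)=\sum_i\mathbb E\,S(p_i(\cdot\mid Y'_{\mathrm{pa}(i)}))$.

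When $s$ is uniform, each pair $(Y'_i,Z'_i)$ is drawn from the correct conditional law, so $(Y',Z')$ is distributed as $(Y,Z)$. Both identities follow. ∎

The next proposition is the basis of all our algorithms.

**Proposition 2.** *The function $J$ is submodular on $\mathcal Y$. Moreover:*

*(a) If $q\in\mathcal Q(D)$ is supported on $\mathcal X$ and its conditional probabilities are multiples of $1/m$, then $F(q)=J(y)$ for some $y\in\mathcal Y$.*

*(b) From any $y\in\mathcal Y$, one can draw $q\in\mathcal Q(D)$ with $\mathbb E\,F(q)=J(y)$, in time $n(mk)^{O(r+1)}$.*

**Proof.** For each $\omega$, the map $y\mapsto y[\omega]$ commutes with $\wedge$ and $\vee$. The first term of Eq. (2) is thus submodular.

For a non-decreasing $f:[m]\to\{0,\dots,k-1\}$, let $c_a(f)=\#\{u:f(u)\geqslant a\}/m$. If $g$ is also non-decreasing, the sets $\{f\geqslant a\}$ and $\{g\geqslant a\}$ are nested. Hence $c_a$ commutes with $\wedge$ and $\vee$. This is where the isotonic constraints are needed. The negative entropy of the law of $f$ is

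$$\sum_{a=0}^{k-1}\phi\big(c_a(f)-c_{a+1}(f)\big),\qquad \phi(t)=t\log t.$$

A convex function of a difference is submodular, so the second term of Eq. (2), with its sign, is submodular as well. (This entropy argument parallels that of [10] for the majorization lattice.)

For (a), proceed in topological order. By transitivity, $v=\omega_{\mathrm{pa}(i)}$ determines the labels $x_{\mathrm{pa}(i)}$ already constructed. Let $y_i(v,\cdot)$ be the non-decreasing map that takes each value $a$ exactly $m\,q_i(a\mid x_{\mathrm{pa}(i)})$ times. Then $y[\omega]$ has law $q$, and $J(y)=F(q)$ by the chain rule.

For (b), apply Proposition 1 with $Y=\omega$ and $Z=y[\omega]$, and draw $s$ uniformly. Each conditional distribution of $q^s$ is computed by running the recursion of that proof over the parents of one vertex. ∎

## 4 Discretization algorithms

Two errors remain to be controlled: that of rounding the probabilities to multiples of $1/m$, and that of estimating the expectation over $m^n$ values of $\omega$. We bound both independently of the size of $H$. Write $G=H-\min H\geqslant0$, and let $h$ be the binary entropy function.

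### 4.1 Rounding the conditional probabilities

In each conditional distribution of $q\in\mathcal Q(D)$, round all entries but a largest one down to a multiple of $1/m$, and give the remaining mass to that largest entry. Call the result $\tilde q$.

**Proposition 3.** *If $0<\delta\leqslant1/2$ and $m\geqslant2nk^2/\delta$, then*

$$F^*\leqslant\min_{\mathcal Y}J\leqslant F^*+2\delta n\log k+h(\delta).$$

**Proof.** The lower bound follows from Proposition 2(b). For the upper bound, let $q$ be optimal; it exists by compactness. Point masses belong to $\mathcal Q(D)$, so $F(q)\leqslant\min H$, and therefore $\mathbb E_qG\leqslant n\log k$.

A largest entry is at least $1/k$ and grows by at most $k/m$. Hence

$$\tilde q\leqslant(1+k^2/m)^nq\leqslant(1+\delta)q.$$

Thus $\tilde q$ is supported on $\mathcal X$, and $\mathbb E_{\tilde q}G\leqslant\mathbb E_qG+\delta n\log k$.

We can also write $q=(1-\tau)\tilde q+\tau q'$ for a distribution $q'$ and $\tau=\delta/(1+\delta)$. The usual bound on the entropy of a mixture gives $S(q)\leqslant S(\tilde q)+\delta n\log k+h(\delta)$. Proposition 2(a), applied to $\tilde q$, concludes the proof. ∎

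### 4.2 Sampling the noise

For a general energy, a rare configuration with a huge value could be missed by sampling. Submodularity rules this out. Let $\mu(y)=\mathbb E\,G(y[\omega])$ and $A=n^2m^{2r+2}$.

**Proposition 4.** *For all $y\in\mathcal Y$ and $\omega\in[m]^n$, we have $G(y[\omega])\leqslant A\,\mu(y)$.*

**Proof.** Let $x=y[\omega]$. For any $i,j$, a fresh noise vector agrees with $\omega$ on $i$, $j$ and their parents with probability at least $m^{-2r-2}$. Since $G\geqslant0$, some outcome in this event gives a point $x^{ij}\in\mathcal X$ with

$$x^{ij}_i=x_i,\qquad x^{ij}_j=x_j,\qquad G(x^{ij})\leqslant m^{2r+2}\mu(y).$$

The point $\bigwedge_jx^{ij}$ lies below $x$ and agrees with it at $i$. Therefore $x=\bigvee_i\bigwedge_jx^{ij}$, as in the classical representation of sublattices [26]. By submodularity and non-negativity, both $G(z\wedge z')$ and $G(z\vee z')$ are at most $G(z)+G(z')$. It follows that $G(x)\leqslant\sum_{i,j}G(x^{ij})$. ∎

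**Algorithm.** Given $\varepsilon\in(0,1]$, set

$$\delta=\Big(\frac{\varepsilon}{40nk}\Big)^2,\qquad m=\Big\lceil\frac{2nk^2}{\delta}\Big\rceil,\qquad M=\Big\lceil\frac{3A}{\delta^2}\big(nm^{r+1}\log k+3\big)\Big\rceil.$$

1. Draw $M$ independent noise vectors. Let $\hat J$ be Eq. (2) with the first expectation replaced by the empirical average. The entropy terms are computed exactly.
2. Compute a minimizer $\hat y$ of $\hat J$ on $\mathcal Y$.
3. Return the distribution $\hat q$ drawn from $\hat y$ by Proposition 2(b).

**Proposition 5.** *For every submodular $H$ on $\mathcal X$, this algorithm runs in time $(nk/\varepsilon)^{O(r+1)}$. With probability at least $4/5$, its output satisfies $F(\hat q)\leqslant F^*+\varepsilon$.*

**Proof.** The proof of Proposition 2 treats each $\omega$ separately, so $\hat J$ is exactly submodular. Fact (b) of Section 2 gives the running time.

Let $\hat\mu$ be the empirical version of $\mu$. By Proposition 4 and the multiplicative Chernoff bound, each table satisfies

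$$|\hat\mu(y)-\mu(y)|\leqslant\delta\mu(y)$$

except with probability $2\exp(-M\delta^2/(3A))$. There are at most $k^{nm^{r+1}}$ tables, so this holds for all of them with probability at least $1-2e^{-3}\geqslant9/10$. Assume this event.

Let $y^*$ minimize $J$. Comparing with the constant table at a minimizer of $H$ shows that $\mu(y^*)\leqslant n\log k$ and $\hat\mu(\hat y)\leqslant n\log k$. The latter gives $\mu(\hat y)\leqslant2n\log k$. Hence

$$J(\hat y)\leqslant\hat J(\hat y)+2\delta n\log k\leqslant\hat J(y^*)+2\delta n\log k\leqslant J(y^*)+3\delta n\log k.$$

Proposition 3 and $h(\delta)\leqslant2\sqrt\delta$ now give

$$J(\hat y)-F^*\leqslant5\delta n\log k+h(\delta)\leqslant\varepsilon/10.$$

Given $\hat y$, the variable $F(\hat q)-F^*$ is non-negative with mean $J(\hat y)-F^*$. By Markov's inequality, it exceeds $\varepsilon$ with probability at most $1/10$. ∎

### 4.3 A subgradient method for Lipschitz energies

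When an error proportional to $n$ is acceptable, a stochastic version of the method of [5] is much cheaper. Assume that $E=\varnothing$ and that $|H(x)-H(x')|\leqslant L\|x-x'\|_1$.

Write Eq. (2) as $J=\mathbb E\,J_\omega$, where each $J_\omega$ is submodular. At each iteration, draw $\omega$ and take a projected subgradient step on the extension of $J_\omega$. This requires at most $nk$ values of $H$ and $n$ isotonic regressions on $m\times(k-1)$ grids. After $T$ iterations, threshold the averaged iterate at a uniform $t$ and apply Proposition 2(b).

**Proposition 6.** *For $m\geqslant2k$ and step size $m^{(r+1)/2}/((L+2)\sqrt T)$, the output satisfies*

$$\frac{\mathbb E\,F(\hat q)-F^*}{n}\leqslant\frac{k(L+2)m^{(r+1)/2}}{\sqrt T}+\frac{(r+1)k(Lk+\log k)}{m}+h(k/m).$$

**Proof.** The feasible set has diameter at most $(nkm^{r+1})^{1/2}$. The energy part of a subgradient has at most $nk$ non-zero entries, each bounded by $L$. The entropy part has at most $nkm$ non-zero entries, each bounded by $2(\log m)/m$. The norm of a subgradient is thus at most $(L+2)\sqrt{nk}$. The standard bound for the stochastic subgradient method [8, Section 6.1] gives the first term as a bound on $(\mathbb E\,F(\hat q)-\min J)/n$.

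It remains to compare an optimal $q$ with $\tilde q$ from Section 4.1. Their conditional distributions differ by at most $k/m$ in total variation. Couple them in topological order, optimally whenever the parents agree. By transitivity, the parents of $i$ disagree with probability at most $rk/m$, and coordinate $i$ with probability at most $(r+1)k/m$.

The mean energies therefore differ by at most $nL(r+1)k^2/m$. The entropies of the $i$-th conditional distributions differ by at most $(k/m)\log k+h(k/m)$ when the parents agree, and by at most $\log k$ otherwise. Summing these bounds and using Proposition 2(a) gives the last two terms. ∎

For fixed $k$, $L$, $r$ and $\varepsilon$, an expected error $\varepsilon n$ thus takes a number of iterations independent of $n$, and $O(n)$ evaluations of $H$.

### 4.4 Densities on $\mathbb R^n$

Now let $H:\mathbb R^n\to\mathbb R$ be submodular with $H(0)=0$, and let $\mathcal Q(D)$ consist of densities. Assume that for some $p\geqslant2$ and $B\geqslant2$,

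$$H(x)\geqslant\frac{\|x\|_1^p}{B}-B,\qquad|H(x)-H(x')|\leqslant B\,(1+\|x\|_1+\|x'\|_1)^p\,\|x-x'\|_1.\tag{3}$$

These conditions allow barriers of polynomial height between modes. We set $F(q)=+\infty$ when $\mathrm{KL}(q\,\|\,\pi)=+\infty$. Otherwise both terms of $F(q)$ are finite, because $\int e^{-H/2}<\infty$.

**Proposition 7.** *For fixed $p$ and any $\varepsilon\in(0,1]$, a piecewise constant density $\hat q\in\mathcal Q(D)$ with $F(\hat q)\leqslant F^*+\varepsilon$ can be computed with probability at least $4/5$ in time $(nB/\varepsilon)^{O(r+1)}$.*

**Proof.** *Moments.* We only need to compete with densities $q$ that are at least as good as the uniform density on $[0,1]^n$, so that $F(q)\leqslant Bn(1+n)^p$. Let $Y\sim q$. We have $S(q)\leqslant\mathbb E\|Y\|_1+n$, and $t\leqslant t^p/(2B)+2B$ for $t\geqslant0$. With Eq. (3), this gives

$$\mathbb E\|Y\|_1^p\leqslant2B\,(F(q)+3B+n).\tag{4}$$

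For $\eta\leqslant1/n$, let $W=\lfloor Y/\eta\rfloor$ and define $H_\eta(z)=H(\eta z)$ on $\mathbb Z^n$. By Eqs. (3) and (4),

$$\mathbb E|H_\eta(W)-H(Y)|\leqslant C_1\eta,\qquad C_1=(nB)^{O(1)}.$$

*Truncation.* For $\theta\geqslant1$, let $z^\pm$ minimize $H_\eta(z)\mp\theta\sum_iz_i$ on $\mathbb Z^n$. Comparing with $z=0$ and using Eq. (3) gives $\|z^\pm\|_1\leqslant K=\lceil2B\theta/\eta^2\rceil$. Submodularity and the optimality of $z^+$ imply that for every $z$,

$$H_\eta(z\wedge z^+)\leqslant H_\eta(z)+H_\eta(z^+)-H_\eta(z\vee z^+)\leqslant H_\eta(z)-\theta\|z-z\wedge z^+\|_1.$$

The symmetric inequality holds for $z\vee z^-$. Consequently $Z=(W\wedge z^+)\vee z^-$ belongs to $\{-K,\dots,K\}^n$ and satisfies

$$H_\eta(Z)\leqslant H_\eta(W)-\theta\|W-Z\|_1.\tag{5}$$

This decrease in energy pays for the lost entropy. Indeed,

$$\begin{aligned}S(Y_i\mid Y_{\mathrm{pa}(i)})&\leqslant\log\eta+S(Z_i\mid Y_{\mathrm{pa}(i)})+S(W_i-Z_i)\\&\leqslant\log\eta+S(Z_i\mid Y_{\mathrm{pa}(i)})+\theta\,\mathbb E|W_i-Z_i|+4e^{-\theta},\end{aligned}\tag{6}$$

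where the last step uses Gibbs' inequality and $\log\sum_{j\in\mathbb Z}e^{-\theta|j|}\leqslant4e^{-\theta}$.

Let $F^*_\eta$ be the optimum of the discrete problem for $H_\eta$ on $\{-K,\dots,K\}^n$. Each $Z_i$ is a function of $Y_i$, so Proposition 1 applies. Together with Eqs. (5) and (6), it yields

$$F_\eta^*\leqslant\mathbb E H_\eta(Z)-\sum_iS(Z_i\mid Y_{\mathrm{pa}(i)})\leqslant F(q)+n\log\eta+C_1\eta+4ne^{-\theta}.\tag{7}$$

*Output.* Take $\theta=\log(16n/\varepsilon)$ and $\eta\leqslant\varepsilon/(4C_1)$. Apply Proposition 5 to the discrete problem with accuracy $\varepsilon/4$. This requires $K$, but not $z^\pm$. Let $\hat Z$ follow the resulting distribution, and let $\hat q$ be the law of $\eta(\hat Z+U)$, with $U$ independent and uniform on $[0,1)^n$.

Then $\hat q\in\mathcal Q(D)$ and $S(\hat q)=S(\hat Z)+n\log\eta$. Taking the infimum over $q$ in Eq. (7),

$$\mathbb E H(\eta\hat Z)-S(\hat q)\leqslant F^*+3\varepsilon/4.$$

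Since $S(\hat q)\leqslant\mathbb E\|\eta\hat Z\|_1+1+n$, the argument for Eq. (4) bounds $\mathbb E\|\eta\hat Z\|_1^p$ by $(nB)^{O(1)}$, independently of $\eta$. By Eq. (3), $\mathbb E_{\hat q}H\leqslant\mathbb E H(\eta\hat Z)+C_2\eta$ with $C_2=(nB)^{O(1)}$. It suffices to require also $\eta\leqslant\varepsilon/(4C_2)$. The number of labels $2K+1$ is then polynomial in $nB/\varepsilon$. ∎

## 5 Hardness of the other families

Two DAGs are *Markov equivalent* if they define the same conditional independences, and hence the same family. This holds if and only if they have the same adjacencies and the same *v-structures* $c\to b\leftarrow d$ with $c,d$ non-adjacent [27]. We now show that transitivity is necessary, up to this equivalence.

### 5.1 Obstructions to transitivity

An *obstruction* is a path $c\to b\to a$ with $a,c$ non-adjacent, together with a fourth vertex $d$ such that either

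- (I) $d$ is adjacent to $c$ and not to $b$, or
- (II) $d\to b$, and $d$ is not adjacent to $c$.

The DAGs equivalent to transitive ones were characterized in [2], in the study of lattice conditional independence models. We prove the form of that characterization that we need, using the arc reversals of [9].

**Proposition 8.** *Every DAG can be turned in polynomial time into an equivalent one, with the same maximal in-degree, that is transitive or contains an obstruction. A DAG with an obstruction is not equivalent to a transitive one.*

**Proof.** Suppose that the DAG is not transitive and has no obstruction. Fix a topological order. Among the paths $c\to b\to a$ with $a,c$ non-adjacent, choose one for which $c$ and $b$ are closest in that order. There is no path $c\to d\to b$. Otherwise $d\to b\to a$ (if $d,a$ are non-adjacent) or $c\to d\to a$ (if they are adjacent) would be a closer choice.

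Since (II) fails, every other parent of $b$ is adjacent to $c$, and is therefore a parent of $c$. Since (I) fails, every other neighbor of $c$ is adjacent to $b$. By acyclicity, the parents of $c$ are then parents of $b$. Thus $\mathrm{pa}(b)=\mathrm{pa}(c)\cup\{c\}$, and $b$ has strictly more neighbors than $c$, because of $a$.

Reversing such an arc $c\to b$ gives an equivalent DAG [9] and exchanges two in-degrees. It also increases the number of arcs that point from a vertex to one with strictly fewer neighbors. The procedure therefore stops after at most $n^2$ reversals.

For the second claim, suppose that an equivalent transitive DAG exists. The triple $a,b,c$ is not a v-structure, so it must be oriented as $a\leftarrow b\to c$ there. In case (I), the same reasoning for $b,c,d$ forces $c\to b$. In case (II), the v-structure forces $c\to b$. Both are contradictions. ∎

### 5.2 Repulsion from attractive interactions

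An obstruction lets an attractive model imitate a repulsive one. By an *attractive energy*, we mean a quadratic polynomial on binary variables with non-positive cross coefficients.

**Proposition 9.** *If $D$ contains an obstruction, there are an attractive energy $H_0$ with rational coefficients, vertices $v,v'$, and rationals $\lambda,\lambda'>0$ such that*

$$\psi(t,t')=\min_{q\in\mathcal Q(D)}\ \mathbb E_q\big[H_0(x)-\lambda t\,x_v-\lambda't'x_{v'}\big]-S(q)$$

*satisfies $\kappa:=\psi(0,0)+\psi(1,1)-\psi(0,1)-\psi(1,0)>0$.*

**Proof.** We first use hard constraints. Force all variables outside $\{a,b,c,d\}$ to be zero, which leaves the family of the induced subgraph. We use three elementary facts:

- Two non-adjacent variables are independent given the parents of the later one.
- Two variables that are equal and conditionally independent are determined by the conditioning variables.
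- The minimum of $F$ over all distributions on a set is minus the logarithm of the total weight $\sum e^{-H}$ of that set.

*Case (I).* Impose $x_a=x_c\leqslant x_b=x_d$, with weights $\beta^{x_b}\gamma^{x_c}$. The pair $a,c$ shows that $x_c$ is a function of $x_b$. The pair $b,d$ shows that $x_b$ is a function of $x_c$. So the support of $(x_c,x_b)$ lies in $\{(0,0),(1,1)\}$ or equals $\{(0,1)\}$.

All such distributions are feasible: the induced subgraph has a single source, and every other vertex can copy a parent. The optimum is therefore

$$-\log\max\{1+\beta\gamma,\ \beta\}.$$

Taking $\beta=2^t$ and $\gamma=2^{t'}/4$ gives $\kappa=\log(6/5)$.

*Case (II).* Impose $x_a=x_c\leqslant x_b$ and $x_d\leqslant x_b$, with weights $9^{-x_b}\beta^{x_c}\gamma^{x_d}$. Here $x_c$ is independent of $x_d$ and is a function of $(x_b,x_d)$.

Suppose that $x_c$ is not constant. The event $x_d=1$ forces $x_b=1$ and thus determines $x_c$, so it has probability zero. Then $x_c$ is a non-constant function of $x_b$ with $x_c\leqslant x_b$, which means that $x_c=x_b$.

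There are thus three possibilities: $x_c=0$; $x_c=1$; or $x_c=x_b$ and $x_d=0$. In each of them, every distribution is feasible, through the arc $d\to b$ or the path $c\to b\to a$. The optimum is

$$-\log\max\Big\{1+\frac{1+\gamma}{9},\ \frac{\beta(1+\gamma)}{9},\ 1+\frac{\beta}{9}\Big\}.$$

Take $\beta=2(3/2)^t$ and $\gamma=2^{t'}$. The maximum is $11/9$ at $(t,t')=(0,0)$ and $12/9$ at the other three corners. Hence $\kappa=\log(12/11)$.

*Finite coefficients.* Replace each constraint $x_i\leqslant x_j$ by the attractive penalty $\Lambda x_i(1-x_j)$, and each constraint $x_i=0$ by $\Lambda x_i$. The set $\mathcal Q(D)$ is compact and the entropy is continuous, so the four optimal values converge to the constrained ones as $\Lambda\to\infty$. They are also continuous in the coefficients. Thus $\kappa>0$ for some finite rational choice. ∎

We can now complete the classification.

**Proposition 10.** *Let $\mathcal D$ be a class of DAGs of bounded in-degree that is closed under disjoint unions.*

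*(a) If every member of $\mathcal D$ is Markov equivalent to a transitive DAG, the polynomial-time guarantees of Propositions 5 and 7 hold on $\mathcal D$.*

*(b) Otherwise, there is $\varepsilon_0>0$ such that approximating $F^*$ within $\varepsilon_0n$, or finding $q$ with $F(q)\leqslant F^*+\varepsilon_0n$, is NP-hard. This holds for attractive energies with bounded degree and bounded coefficients.*

**Proof.** Part (a) follows from Proposition 8. For (b), fix a member $D$ that is equivalent to a DAG with an obstruction, and take the data of Proposition 9. The function $\psi$ is concave, as a minimum of affine functions. On $\{0,1\}^2$, write

$$\psi(t,t')=\psi(0,0)+\alpha t+\alpha't'+\kappa tt'.$$

We reduce from the computation of the independence number $\iota$ of a graph with $N$ vertices, maximum degree three and edge set $\mathcal E$. This problem is APX-hard [1], and $\iota\geqslant N/4$. Hence approximating $\iota$ within $c_0N$ is NP-hard for some $c_0>0$.

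Create one copy of $D$ for each vertex $j$, and call its first variable $s_j$. Create $M$ more copies for each edge $(j,l)$, where $M$ is a constant chosen below. Give each of these copies the energy

$$H_0(x)-\lambda s_jx_v-\lambda's_lx_{v'}-\alpha s_j-\alpha's_l,$$

and add $-M\kappa\sum_js_j$ to the total. The resulting energy is attractive.

Under any distribution in the variational family, the copies are independent. Fix the laws of the vertex copies, let $t_j=\mathbb E\,s_j$, and optimize over the edge copies. The objective becomes

$$R(t)=M\sum_{(j,l)\in\mathcal E}\big[\psi(t_j,t_l)-\alpha t_j-\alpha't_l\big]-M\kappa\sum_jt_j,$$

minus the entropy of the vertex copies. That entropy lies between $0$ and $N|D|\log2$, where $|D|$ is the number of vertices of $D$.

By concavity, $R$ is minimized on $\{0,1\}^N$. There, the minimum of $\sum_{\mathcal E}t_jt_l-\sum_jt_j$ is $-\iota$, since removing an endpoint of a selected edge never increases this expression. Therefore

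$$F^*=M|\mathcal E|\,\psi(0,0)-M\kappa\,\iota+O(N),\tag{8}$$

where the implied constant depends only on $D$. Replacing $\alpha,\alpha',\kappa$ and $\psi(0,0)$ by fixed rationals within $1/M$ adds another $O(N)$.

Choose $M$ so that the total error is below $M\kappa c_0N/2$. The number of variables is $n=O(MN)$. For small enough $\varepsilon_0$, an approximation of $F^*$ within $2\varepsilon_0n$ then gives $\iota$ within $c_0N$. Finally, $F(q)$ can be evaluated in polynomial time for a given $q$, because the copies have bounded size. Finding a good $q$ is thus hard as well. ∎

For example, independent Markov chains on three variables form a tractable family, while independent Markov chains on four variables do not. Adding arcs can make the problem easier. If every vertex of $D$ has boundedly many ancestors, applying Proposition 5 to the transitive closure gives a distribution in a larger family that is at least as good as the optimum in $\mathcal Q(D)$, up to $\varepsilon$.

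### 5.3 Gaussian factors

In practice, mean-field factors are often restricted to be Gaussian [6, 22]. For log-concave targets, this restricted problem is convex [11]. For totally positive targets, the restriction destroys the lattice structure, since the maximum of two Gaussian quantile functions is in general not Gaussian.

**Proposition 11.** *There is $\varepsilon_0>0$ such that approximating the minimum of $F$ over products of Gaussians within $\varepsilon_0n$ is NP-hard. This holds for smooth submodular $H$ satisfying Eq. (3) with $p=2$ and $B=O(n)$.*

**Proof.** Let $\Phi$ be the standard normal distribution function. Consider one variable with energy $x^2/2-\theta\,\Phi(x-4)-\theta'\Phi(x+4)$. Up to a constant, its optimal Gaussian objective is

$$\Psi(\theta,\theta')=\min_{\mu\in\mathbb R,\ \sigma>0}\ f-\theta g_--\theta'g_+,$$

where

$$f=\frac{\mu^2+\sigma^2-1}{2}-\log\sigma,\qquad g_\pm=\Phi\Big(\frac{\mu\pm4}{\sqrt{1+\sigma^2}}\Big).$$

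The function $f$ has compact sublevel sets and a unique minimizer $(0,1)$, with value zero and Hessian $\mathrm{Diag}(1,2)$. The functions $g_\pm$ are smooth and bounded. Their gradients at $(0,1)$ are $w\,(1,\mp2)$ for some $w>0$. By the implicit function theorem, $\Psi$ is smooth near the origin, and

$$\frac{\partial^2\Psi}{\partial\theta\,\partial\theta'}(0,0)=-\nabla g_-^\top\,\mathrm{Diag}(1,\tfrac12)\,\nabla g_+=w^2>0.$$

(This is a linear response computation in the sense of [13].) For a small rational $\lambda>0$, the concave function $\psi(t,t')=\Psi(\lambda t,\lambda t')$ therefore has $\kappa>0$.

Repeat the construction of Proposition 10 with this one-variable gadget, taking $\theta=\lambda s_j$ and $\theta'=\lambda s_l$. Here $s_j=\Phi(z_j)$, where $z_j$ is a real variable with additional energy $z_j^2/2$. All interactions have the form $-\lambda\Phi(z_j)\Phi(x\pm4)$ and are submodular. After subtracting $H(0)$, Eq. (3) holds with $p=2$ and $B=O(n)$.

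After optimizing over the gadgets, the objective is $R(t)+\sum_jf(\mu_j,\sigma_j)$, up to a known constant, with $t_j=\mathbb E\,\Phi(z_j)$. It is at least $\min R$. Taking $\sigma_j=1$ and $\mu_j=\pm2\sqrt{\log M}$ brings $t_j$ within $1/M$ of $1$ or $0$, at a cost $f=2\log M$. Since $R$ is $O(M)$-Lipschitz in the $\ell_1$-norm, Eq. (8) holds up to that known constant, with error $O(N\log M)$. For a large constant $M$, the reduction concludes as before. ∎

## 6 Conclusion

For totally positive targets, mean-field inference can be solved globally in polynomial time, whatever the number of modes. Among structured families of bounded in-degree that are closed under disjoint unions, the same holds exactly for those with a transitive representation, unless NP has randomized polynomial-time algorithms. The positive results come from a single property: the variational objective is submodular in the conditional quantile functions once these are written in terms of the noise.

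Several questions remain: (a) our polynomial exponents are large, and we have not tested the algorithms numerically; (b) the output has only $nk^{r+1}$ parameters, so a running time $k^{O(r)}\mathrm{poly}(nk/\varepsilon)$ may be possible; (c) total positivity and log-concavity are incomparable assumptions, and a tractable class containing both would be of interest; (d) the complexity of choosing the best graph, rather than the best distribution for a given graph, is not addressed here.
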